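# A short proof of the approximate strong KKT theorems for smooth multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
For multiobjective problems on $\mathbb{R}^n$ with finitely many continuously differentiable objectives and inequality constraints, Feng and Li proved that a local efficient point satisfies an approximate strong Karush–Kuhn–Tucker (ASKKT) condition, and that an ASKKT point is a strong KKT point under cone-continuity regularity. We give short, self-contained proofs of both theorems under their original hypotheses. The first follows as Rolle's theorem does: a product of slacks is positive at the centre of a ball and vanishes on its boundary, and its logarithmic derivative at a maximizer supplies the multipliers. No penalty parameter or penalty convergence argument is needed. The second follows by taking the limit of a single sequence of vectors.

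**Keywords** Multiobjective optimization · Strong KKT conditions · Sequential optimality conditions · Cone-continuity regularity · Method of centres

**Mathematics Subject Classification** 90C29 · 90C46

## 1 Introduction

Multiplier rules are the basic first-order tests of optimality. With several objectives, the ordinary Karush–Kuhn–Tucker (KKT) condition may give some of them weight zero. The strong KKT (SKKT) condition forbids this, and it can fail at an efficient point unless a regularity assumption involving the objectives is made (Maeda 1994).

Sequential conditions avoid such assumptions by asking only that the multiplier equation hold asymptotically at nearby points. They were established for scalar problems by Andreani et al. (2011) and for weakly efficient points by Giorgi et al. (2016). Feng and Li (2018) introduced the strong version, ASKKT, for smooth problems with inequality constraints. Their Theorem 3.1 says that local efficiency implies ASKKT. Their Theorem 4.2, which they call their main result, says that ASKKT implies SKKT under cone-continuity regularity (CCR). Related results have since been obtained for locally Lipschitz data (Golestani 2022) and for a complementary version with equality constraints (Maurya and Mishra 2022).

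Feng and Li prove the first theorem by applying the scalarization of Wendell and Lee (1977), forming a sequence of penalized problems, and invoking the convergence theory of Fiacco and McCormick (1968). The shortest self-contained versions of this method that we know were written for scalar problems. Haeser and Santos (2024) show that cluster points of the penalized minimizers are feasible, then that they equal the given solution, and hence that the minimizers eventually lie inside the localizing ball. McShane (1973) fixes a small sphere and proves that a sufficiently large penalty weight keeps the minimizer off it. Both need an argument about large penalty weights. For the second theorem, Feng and Li take one limit for each objective and combine the resulting equations through their Lemma 4.1.

This note proves both theorems without those steps. We replace the penalized problems by a product that vanishes on the boundary of the ball by construction. Its maximizer is therefore interior, and the multipliers are explicit positive ratios. The only tools are the extreme value theorem and the vanishing of the gradient at an interior maximum.

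The ingredients have clear precedents. Maximizing a product of slacks is the idea of Huard's (1967) method of centres and of the bargaining solution of Nash (1950). Its logarithm is a barrier for relaxed constraints, as in infeasible interior-point methods (Haeser et al. 2021), and barriers have been linked to sequential optimality conditions before (Prado et al. 2023; Dvurechensky and Staudigl 2024). We take the sum of the objectives from Wendell and Lee, and the small sphere and quadratic localizing term from McShane. Our contribution is to combine them, with the relaxation level chosen so that the product vanishes on the sphere. We have not seen this proof elsewhere.

Section 2 fixes notation. Section 3 proves the necessity of ASKKT, and Sect. 4 passes from ASKKT to SKKT under CCR. Section 5 contains closing comments.

## 2 Preliminaries

We write $a_+:=\max\{a,0\}$, use the Euclidean norm, and read vector inequalities componentwise. Consider

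$$\min\ f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_j(x)\le 0,\quad j=1,\dots,m, \tag{1}$$

where all $f_i,g_j:\mathbb{R}^n\to\mathbb{R}$ are continuously differentiable. Let $X$ be the feasible set, and for $x^0\in X$ let $A(x^0):=\{j\mid g_j(x^0)=0\}$.

A point $x^0\in X$ is *local efficient* if it has a neighbourhood $V$ such that

$$x\in X\cap V,\quad f(x)\le f(x^0)\quad\Longrightarrow\quad f(x)=f(x^0). \tag{2}$$

**Definition 2.1** A point $x^0\in X$ is an *SKKT point* if there are $\lambda_i>0$ and $\mu_j\ge0$, with $\mu_j=0$ for $j\notin A(x^0)$, such that

$$\sum_{i=1}^p\lambda_i\nabla f_i(x^0)+\sum_{j=1}^m\mu_j\nabla g_j(x^0)=0.$$

## 3 The approximate strong KKT condition at efficient points

**Definition 3.1** (Feng and Li 2018) A point $x^0\in X$ is an *ASKKT point* if there are sequences $x^k\in\mathbb{R}^n$, $\lambda^k\in\mathbb{R}^p_+$ and $\mu^k\in\mathbb{R}^m_+$ with the following properties:

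- (A0) $x^k\to x^0$;
- (A1) $\sum_{i=1}^p\lambda_i^k\nabla f_i(x^k)+\sum_{j=1}^m\mu_j^k\nabla g_j(x^k)\to0$;
- (A2′) $\lambda_i^k\ge1$ for all $i$ and $k$;
- (A3) $\mu_j^k=0$ for all $j\notin A(x^0)$ and all large $k$.

The sequence $\{x^k\}$, which need not be feasible, is then called an *ASKKT sequence*.

**Theorem 3.1** (Feng and Li 2018, Theorem 3.1) *Every local efficient point $x^0$ of problem (1) is an ASKKT point.*

*Proof* Put $h_i:=f_i-f_i(x^0)$ for $i=1,\dots,p$. Let $h_{p+1},\dots,h_q$ list the functions $g_j$ with $j\in A(x^0)$, and set

$$h_0(x):=h_1(x)+\dots+h_p(x)+\tfrac12\|x-x^0\|^2 .$$

All of $h_0,\dots,h_q$ vanish at $x^0$.

Let $B$ be the closed ball about $x^0$ of radius $r>0$, where $r$ is so small that $B\subset V$ and the constraints inactive at $x^0$ hold throughout $B$. At each $x\in\partial B$ some $h_l$ is positive. Indeed, if $h_1(x),\dots,h_q(x)\le0$, then $x$ is feasible, (2) gives $f(x)=f(x^0)$, and so $h_0(x)=r^2/2$. Since $\partial B$ is compact,

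$$c:=\min_{x\in\partial B}\ \max_{0\le l\le q}h_l(x)>0 .$$

The continuous function

$$\Phi(x):=\prod_{l=0}^q\bigl(c-h_l(x)\bigr)_+$$

vanishes on $\partial B$ and is positive at $x^0$. It therefore attains its maximum over $B$ at an interior point $z$, and every factor is positive near $z$. Multiplying the equation $\nabla\log\Phi(z)=0$ by $h_0(z)-c$ gives

$$\nabla h_0(z)+\sum_{l=1}^q\alpha_l\nabla h_l(z)=0,\qquad \alpha_l:=\frac{c-h_0(z)}{c-h_l(z)}>0. \tag{3}$$

Set $\lambda_i:=1+\alpha_i$ for $i=1,\dots,p$. For $j\in A(x^0)$ let $\mu_j$ be the coefficient $\alpha_l$ belonging to $g_j$, and otherwise let $\mu_j:=0$. Then (3) reads

$$\sum_{i=1}^p\lambda_i\nabla f_i(z)+\sum_{j=1}^m\mu_j\nabla g_j(z)=x^0-z. \tag{4}$$

As $\|z-x^0\|<r$, any sequence of such radii tending to zero yields (A0), (A1), (A2′) and (A3). □

After their theorem, Feng and Li observe that their sequences also satisfy a complementarity condition of the kind studied by Andreani et al. (2010). It is not part of Definition 3.1 and is not used in Sect. 4. The product argument recovers it if the level $c$ is allowed to vary.

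**Proposition 3.1** *At a local efficient point $x^0$ of problem (1), the sequences in Definition 3.1 can be chosen so that, in addition,*

$$\sum_{i=1}^p\lambda_i^k\,|f_i(x^k)-f_i(x^0)|+\sum_{j=1}^m\mu_j^k\,|g_j(x^k)|\to0. \tag{5}$$

*Proof* Keep $h_l$, $B$ and $c$ as above, and let $M:=\max_{0\le l\le q}\max_{x\in B}|h_l(x)|$. Then $c\le M$, and $M\to0$ as $r\to0$. For $s>0$ define

$$W(x,s):=s^{-(q+2)}\prod_{l=0}^q\bigl(s-h_l(x)\bigr)_+ .$$

Choose $\sigma\in(0,c)$ with $1/\sigma>\max_{x\in B}W(x,c)$, and let $(z,s)$ maximize $W$ on $B\times[\sigma,c]$. The maximum is at least $W(x^0,\sigma)=1/\sigma$. Hence $s<c$ and all factors are positive at $(z,s)$. Also $z$ is interior to $B$, because $W$ vanishes on $\partial B\times[\sigma,c]$.

Differentiating $\log W$ in $x$ gives (3) with $s$ in place of $c$, and therefore (4). Since $s<c$, we also have $\partial_s\log W(z,s)\le0$, that is,

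$$\sum_{l=0}^q\frac{s}{s-h_l(z)}\le q+2 .$$

From $|h_l(z)|\le(s-h_l(z))+s$ and $0<s-h_0(z)\le2M$ we obtain

$$\sum_{l=1}^q\alpha_l|h_l(z)|\le\bigl(s-h_0(z)\bigr)\sum_{l=1}^q\Bigl(1+\frac{s}{s-h_l(z)}\Bigr)\le2M(2q+2).$$

The expression in (5), evaluated at $(z,\lambda,\mu)$, is thus at most $(p+4q+4)M$. Let $r\to0$. □

The right-hand side of (4) comes from the quadratic term in $h_0$. The next example shows that it cannot in general be replaced by zero.

**Example 3.1** (A residual may be unavoidable) In $\mathbb{R}^2$, take

$$f_1(x)=x_1,\qquad f_2(x)=(x_1)^2e^{x_2},\qquad g(x)=x_2-1,\qquad x^0=(0,0).$$

The constraint is inactive at $x^0$. The point is efficient, since $f_2(x)\le0$ forces $x_1=0$ and hence $f(x)=f(x^0)$. For $\lambda_1,\lambda_2>0$, the vector

$$\lambda_1\nabla f_1(x)+\lambda_2\nabla f_2(x)=\bigl(\lambda_1+2\lambda_2x_1e^{x_2},\ \lambda_2(x_1)^2e^{x_2}\bigr)$$

is never zero: if its second coordinate vanishes, its first equals $\lambda_1$. For $x^k=(-1/k,0)$ and $\lambda^k=(2,k)$ it equals $(0,1/k)$, in agreement with Theorem 3.1.

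## 4 Convergence to an SKKT point under cone-continuity regularity

Example 3.1 also shows that an ASKKT point need not be an SKKT point. The following condition closes the gap. It is modelled on the cone-continuity property of Andreani et al. (2016). For fixed $x^0\in X$ and any $x\in\mathbb{R}^n$, let

$$\mathcal D(x):=\Bigl\{\sum_{i=1}^pa_i\nabla f_i(x)+\sum_{j\in A(x^0)}b_j\nabla g_j(x)\ \Big|\ a_i\ge0,\ b_j\ge0\Bigr\}.$$

**Definition 4.1** (Feng and Li 2018) *CCR* holds at $x^0\in X$ if $\mathcal D$ is outer semicontinuous at $x^0$. This means that $x^k\to x^0$, $v^k\in\mathcal D(x^k)$ and $v^k\to v$ imply $v\in\mathcal D(x^0)$.

**Theorem 4.1** (Feng and Li 2018, Theorem 4.2) *Let $x^0\in X$ be an ASKKT point of problem (1), that is, the limit of an ASKKT sequence. If CCR holds at $x^0$, then $x^0$ is an SKKT point.*

*Proof* Take sequences as in Definition 3.1. By (A2′),

$$v^k:=\sum_{i=1}^p(\lambda_i^k-1)\nabla f_i(x^k)+\sum_{j\in A(x^0)}\mu_j^k\nabla g_j(x^k)\in\mathcal D(x^k).$$

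By (A0), (A1), (A3) and the continuity of the gradients, $v^k\to-\sum_{i=1}^p\nabla f_i(x^0)$. CCR places this limit in $\mathcal D(x^0)$, so there are $a_i,b_j\ge0$ with

$$\sum_{i=1}^p(1+a_i)\nabla f_i(x^0)+\sum_{j\in A(x^0)}b_j\nabla g_j(x^0)=0 .$$

This is the SKKT condition. □

The proof is the limit argument of Andreani et al. (2016), applied once to the sum of the objectives. Subtracting $1$ from all objective multipliers at the same time makes Lemma 4.1 of Feng and Li unnecessary. Theorems 3.1 and 4.1 together give their multiplier rule.

**Corollary 4.1** *A local efficient point of problem (1) at which CCR holds is an SKKT point.*

## 5 Concluding remarks

The passage from local efficiency and CCR to strong multipliers consists of one maximization on each small ball, followed by one limit. Efficiency is used only to show that $c>0$, and CCR is applied to only one sequence. The step of the penalty proofs that keeps the extremum away from the boundary is replaced by the identity $\Phi=0$ on $\partial B$.

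The argument establishes existence and is not proposed as an algorithm, since $h_0$ and $c$ depend on the solution $x^0$. We have not revisited the separate sufficiency results of Feng and Li for convex problems.
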